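# Every Timed Intruder Counts: When Bounded-Session Verification of Cyber-Physical Security Protocols Reduces to the Dolev-Yao Intruder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nigam, Talcott and Urquiza proved that one Timed Intruder per participant suffices to verify a Cyber-Physical Security Protocol. We ask whether an algorithm that handles fewer intruders, or just the Dolev-Yao intruder, can always be extended to handle all of them. We consider boundedly many sessions of deterministic roles without negative message tests. The answer is no: for every n ≥ 2 we construct a message theory in which finding attacks is NP-complete against n−1 Timed Intruders and undecidable against n. For protocols whose time constraints are deadlines, we determine exactly when decidability carries over from the Dolev-Yao intruder for all theories. With symmetric delays, the only nontrivial case is two locations and one deadline. We also show that for subterm theories with exclusive-or the timed problem is in NP for all topologies, while for the theory of bitwise operations it rises from PSPACE-complete to NEXPTIME-complete.

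## 1 Introduction

Bounded-session protocol verification usually proceeds by choosing an interleaving of the sessions and solving the resulting deducibility constraints [17, 22]. The knowledge of the Dolev-Yao intruder only grows along an interleaving, and decision procedures for algebraic operators rely on this fact [6, 7, 9].

Cyber-Physical Security Protocols (CPSP) are analysed against Timed Intruders, who have locations and must wait for messages to reach them [5, 19]. Nigam, Talcott and Urquiza [19] showed that one such intruder next to each participant is enough. Their prototype pairs an SMT solver with a message solver modelled on those for the Dolev-Yao intruder, and they propose to extend it to equational theories.

The knowledge of Timed Intruders, however, need not grow along any interleaving. Suppose that messages take one time unit between p₀ and p₁, that c₀, c₁, a₀, a₁ are initially secret, and that pᵢ runs

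  +cᵢ, −xᵢ, +aᵢ, −a₁₋ᵢ

with at most one time unit allowed between its first and last step. Both can finish by starting together. In every complete execution x₀ is free of c₁ and x₁ is free of c₀, since otherwise a round trip would fit into one time unit. Yet every interleaving sends one of c₀, c₁ before both x₀ and x₁ are received.

This leads to our question: *if we can verify protocols against the Dolev-Yao intruder, or against some number of Timed Intruders, can we verify them against one Timed Intruder per participant?* We answer it for boundedly many sessions of deterministic roles without negative message tests.

Our main result is that each additional intruder can destroy decidability. For every n ≥ 2 there is a message theory, built for this purpose, in which finding attacks is NP-complete against n−1 Timed Intruders, however many participants there are. In the same theory it is undecidable over every topology with n locations (Theorem 3). So the bound of [19] cannot be lowered by any computable transformation of protocols that keeps the message theory.

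We also find the exact limit of the Dolev-Yao intruder when the time constraints are deadlines, as in distance bounding. Decidability carries over for all theories if and only if there is no deadline, or one location, or one deadline and a topology that we call a ring (Theorems 1 and 4). A symmetric topology is a ring precisely when it has at most two locations.

Finally, we treat two kinds of theories used by distance bounding protocols. For subterm theories with exclusive-or, the timed problem is in NP, even with unknown delays and arbitrary linear time constraints (Theorem 2). For bitwise operations, the Dolev-Yao problem is PSPACE-complete and the timed problem is NEXPTIME-complete (Theorem 5).

Section 2 gives the model. Section 3 covers the cases that reduce to the Dolev-Yao intruder, and Section 4 proves the NP bound. Section 5 contains the hierarchy and the characterization, and Section 6 the bitwise example. Section 7 discusses related and future work.

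## 2 Scenarios and Timed Intruders

We use the model of [19], with the message operations as a parameter.

### 2.1 Syntax

*Messages.* A *message theory* consists of function symbols, equations, constants, and finitely many intruder rules u₁, …, u_k ⊢ u. Constants are public or secret, and infinitely many are secret. Nonces and shared keys are secret constants. A *message* is a ground term modulo the equations. We write K ⊢ m if instances of the rules derive m from K and the public constants. Terms are represented as directed acyclic graphs.

*Network Topology.* A topology assigns a rational delay td(a,b) ≥ 0 to each ordered pair of agents. It satisfies td(a,a) = 0 and the triangle inequality, but need not be symmetric. The *round trip* is ρ(a,b) = td(a,b) + td(b,a). A *location* is a class of agents with round trip 0 between them.

**Definition 1.** A *scenario* S consists of a finite set K_P of initially known messages and finitely many strands with disjoint variables. A strand belongs to a participant and is a finite sequence of send nodes +u and receive nodes −u.

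Strands are *deterministic*: two ground substitutions that agree on all terms received before a send node also agree on the term sent there.

A scenario may have *deadlines* (s,r,B), where s is a send node, r is a later receive node of the same strand, and B ≥ 0 is rational. Such a deadline requires r to occur at most B time units after s.

In the notation of [19], a deadline is (+m # tt = cur), …, (−m′ # cur ≤ tt + B). A scenario describes an unwanted behaviour, with branches and session prefixes already chosen. For secrecy, for example, one adds a node that receives the secret.

### 2.2 Attacks and Runs

A Timed Intruder can emit public constants and members of K_P, and can forward messages. For each rule instance, it can receive the premises and then send the conclusion.

An *attack* on S is a Timed Bundle formed by all nodes of Sσ, for a ground substitution σ, together with finitely many intruder traces. That is:

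- each receive node has one incoming edge, from a send node with the same message;
- these edges and the strand orders form an acyclic graph;
- the nodes can be given times that respect the strand orders, the delays and the time constraints.

The *attack problem* asks whether S has an attack over a given topology of the participants, with any number of intruders placed anywhere. The attack problem *against a set I* allows only the intruders in I, and the topology then covers them too.

The *Dolev-Yao problem* is the case of one strand and no deadline. It asks for a σ under which each received message is derivable from K_P and the messages sent earlier. This is the usual satisfiability problem for deducibility constraints.

*Dolev-Yao Reduction Problem:*

> For which topologies td and numbers k does every message theory with a decidable Dolev-Yao problem have a decidable attack problem over td, for scenarios with at most k deadlines?

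It is convenient to remove the intruder traces. For nodes d and e, let td(d,e) be the delay between their owners.

**Definition 2.** Let H be a set of participants, called *hosts*. A *run* of S consists of a ground substitution σ, a strict partial order ≺ on the nodes that contains the strand orders, and a time τ(e) for each node, such that:

1. τ satisfies the time constraints, and d ≺ e implies τ(d) + td(d,e) ≤ τ(e);
2. the message of each receive node e of a host is derivable from K(e), which consists of K_P and the messages sent at nodes d ≺ e;
3. the message of each other receive node e is sent at some node d ≺ e.

Unless stated otherwise, all participants are hosts.

Given a set I of intruders, let S^I be S with the members of I added as participants. Each of them gets one *relay strand* −x, +x for every receive node of S. Part (a) of the next lemma restates the completeness theorem of [19].

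**Lemma 1.** (a) S has an attack with substitution σ if and only if it has a run with substitution σ. One intruder at each location that owns a strand then suffices.

(b) S has an attack against I if and only if S^I has a run with hosts I.

*Proof.* (a) Given an attack, let ≺ be reachability among the nodes of S. The triangle inequality gives condition 1. Tracing a receive node back through the intruder traces gives condition 2.

Conversely, given a run, put an intruder at each location of a host that owns a strand. For each receive node e of a host, the intruder there collects the members of K(e) that it needs and performs the derivation at time τ(e). Condition 1 ensures that they arrive in time. The graph is acyclic, because the new nodes can be inserted just before e in a linear extension of ≺.

(b) In an attack, insert a forwarding trace on every edge from an intruder to a node of S. It is run by that intruder at the time of sending. Treat these traces as relay strands, let the unused relay strands forward any message that their owner can derive, and argue as in (a). For the converse, use the construction in (a), join the remaining receive nodes to the sends given by condition 3, and read the relay strands as forwarding traces. ∎

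## 3 When the Dolev-Yao Intruder Is Enough

An *interleaving* of S is a total order < on its nodes that contains the strand orders. Let S_< be the single strand obtained by listing the nodes in this order and dropping the deadlines.

Call < *admissible* if, for every deadline (s,r,B), the delays between consecutive nodes from s to r sum to at most B. Intuitively, one intruder travelling at signal speed could then visit all the nodes in turn.

The length |β| of a walk β through the participants is the sum of its delays.

**Definition 3.** Let L be the largest round trip of td. The topology is a *ring* if the length of every closed walk is an integer multiple of L. The pair (td,k) is *sequential* if k = 0, or td has one location, or k = 1 and td is a ring.

Every topology with at most two locations is a ring. So is a circle on which messages travel in one direction only. A symmetric ring cannot have three locations, since their mutual delays would be L/2 and their triangle would have length 3L/2.

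**Lemma 2.** Let (td,k) be sequential and let S have at most k deadlines. Then the order ≺ of any run extends to an admissible interleaving.

*Proof.* With no deadline or one location, every interleaving is admissible. So let td be a ring with L > 0, and let (s,r,B) be the only deadline.

Put U = {e : s ⪯ e}. For e ∈ U, let λ(e) be the largest total delay of a ≺-chain from s to e. Then λ(s) = 0 and λ(r) ≤ τ(r) − τ(s) ≤ B. For d, e ∈ U define

  δ(d,e) = λ(e) − λ(d) − td(d,e),

and write d ⊑ e if δ(d,e) ≥ 0. This relation contains ≺ on U, and it is transitive by the triangle inequality.

It is also total. Both λ(e) + td(e,s) and λ(d) + td(d,e) + td(e,s) are lengths of closed walks, so their difference δ(d,e) is a multiple of L. Moreover δ(d,e) + δ(e,d) = −ρ(d,e) ≥ −L. Hence the two numbers cannot both be negative.

Fix a linear extension of ≺. List the nodes outside U first, in that order. Then list U according to ⊑, breaking ties by the fixed extension. As U is upward closed, the result extends ≺. Consecutive nodes d, e of U satisfy td(d,e) ≤ λ(e) − λ(d), so the delays from s to r sum to at most λ(r) ≤ B. ∎

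**Theorem 1.** Let (td,k) be sequential and let S have at most k deadlines. In every message theory, S has an attack with substitution σ if and only if σ solves the Dolev-Yao problem S_< for some admissible interleaving <.

*Proof.* Extending ≺ only enlarges the sets K(e), so Lemmas 1 and 2 give one direction. For the other, take < as the order of the run and separate consecutive nodes by exactly their delay. Admissibility gives the deadlines, and the triangle inequality gives the rest of condition 1. ∎

## 4 Small Attacks

We now prove an NP bound that holds for all topologies. It also provides the decidable half of the hierarchy.

### 4.1 Stratified Theories

The theories of this section have an associative and commutative symbol ⊕, with x ⊕ x = 0 and x ⊕ 0 = x for a public constant 0. There are finitely many other function symbols. They are free, and each is either *open* or *opaque*. The rules are:

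- *Exclusive-or:* x, y ⊢ x ⊕ y.
- *Composition:* x₁, …, x_k ⊢ F(x₁, …, x_k), for every open F.
- *Subterm rules* u₁, …, u_k ⊢ u. The uᵢ are made of variables, constants and open symbols, and u is a subterm of one of them.
- *Building rules.* The conclusion has an opaque head and is made of variables, constants and opaque symbols. The premises are all its variables and possibly some constants.

**Definition 4.** Draw an edge F → F′ whenever F′ occurs below the root of a building rule's conclusion with head F. The theory is *stratified* if this graph is acyclic.

A *subterm theory with exclusive-or* is a theory of this form without opaque symbols, so it is stratified.

**Example 1.** The theory 𝒳 has open symbols ⟨·,·⟩, senc, aenc, pk and h, and the subterm rules

  ⟨x,y⟩ ⊢ x;  ⟨x,y⟩ ⊢ y;  senc(x,y), y ⊢ x;  aenc(x,pk(y)), y ⊢ x.

It is the usual Dolev-Yao theory with hashing and exclusive-or.

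Messages form a vector space over 𝔽₂. A basis is given by the *basic* messages: the constants other than 0, and the messages F(m₁, …, m_k) with F free. A basic message *occurs* in m if it is a summand of m or occurs in an argument of a summand.

### 4.2 Pruning a Run

Fix a stratified theory and a run (σ,≺,τ) of S with any set of hosts. Let N₀ consist of the nonzero constants of S and of the rules, together with the messages uσ for all subterms u of S with a free head. Here the terms of K_P count as terms of S.

**Lemma 3.** Let t ∉ N₀ be basic. Then t does not occur in K_P. If t occurs in a sent message, it occurs in a message received earlier on the same strand.

*Proof.* Take a new constant c. Define a linear map χ on messages by χ(t) = c, letting χ fix the other constants and commute with the head of every other basic message. Since t ∉ N₀, induction on u gives χ(uσ) = u(χσ) for all subterms u of S.

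Substituting t for c undoes χ on messages without c. So χ causes no cancellation in such a message m, and χ(m) ≠ m exactly when t occurs in m.

The ground terms of K_P are therefore free of t. If t occurs in no message received before a send node on its strand, then σ and χσ agree on these received terms. By determinism they agree on the sent term, so t does not occur in it. ∎

Enlarge N₀ to a set N in two steps.

1. Whenever w is a subterm of a premise of a subterm rule and wθ ∈ N₀, add w′θ for every subterm w′ of w with a free head.
2. Whenever w is the conclusion of a building rule and wθ is already in the set, add w′θ for every subterm w′ of w with a free head. Repeat until nothing changes.

In both steps wθ determines θ on the variables of w. By stratification, the number of rounds in step 2 depends only on the theory. Hence |N| = O(|S|).

Define a linear map π by its values on basic messages. It sends those outside N to 0, fixes the constants in N, and sends F(m₁, …, m_k) ∈ N to F(πm₁, …, πm_k). By induction on a term w,

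  π(wθ) = w(πθ)  (1)

provided that N contains the nonzero constants of w and the θ-instances of its subterms with a free head. In particular, (1) holds for the terms of S with θ = σ.

The image of π is the span W of π(N). It has dimension at most |N|, and its elements have size polynomial in |S|.

**Lemma 4.** (πσ,≺,τ) is a run, and the derivations it requires can be chosen of polynomial size.

*Proof.* Condition 1 is unaffected, and condition 3 follows from (1). For condition 2, fix a receive node e of a host, and let K(e) refer to the original run.

Let C bound the size of the rules. A *macro step* from a set D ⊆ W applies one rule, with variables instantiated in W and conclusion in W, to premises assembled from D by at most C compositions. Now let D be the least subspace of W that contains π(K(e)) and the public constants of N and is closed under macro steps. At most |N| macro steps can increase the dimension, so each element of D has a derivation of polynomial size from π(K(e)).

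Call a message m *good* if:

- π(m) ∈ D; and
- for every t ∉ N₀ with an open head that occurs in m, the π-images of the arguments of t lie in D.

If m is good, the arguments of such a t are good too. By (1), it suffices to show that the message of e is good.

*The rules preserve goodness.* Public constants are good, and sums of good messages are good.

A composition of good messages has π-image 0, or its image follows by a macro step. Its arguments are good, so the second requirement holds as well.

Let wθ be the conclusion of a building rule with good premises. If wθ ∉ N, its image is 0. Otherwise step 2 and (1) give π(wθ) = w(πθ), which follows by a macro step. Any message with an open head that occurs in wθ occurs in a premise.

Now consider a subterm rule u₁, …, u_k ⊢ u with all uᵢθ good. We claim that, for every subterm w of a premise with wθ good, w(πθ) can be composed from D along the structure of w. If w is a variable or a constant, or if wθ ∈ N₀, then w(πθ) = π(wθ) ∈ D by step 1 and (1). Otherwise the arguments of wθ are good, and we continue with them. This proves the claim.

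Follow the path to u from the root of a premise that contains it. If no term w strictly above u has wθ ∈ N₀, goodness passes down the path to uθ. Otherwise step 1 gives π(uθ) = u(πθ), which follows by a macro step by the claim. The second requirement is inherited from the premise.

*All messages at nodes d ⪯ e are good.* The members of K_P are good by Lemma 3. We use induction along ≺.

The message of a send node d ≺ e lies in K(e), so its image lies in D. The second requirement follows from Lemma 3 and the hypothesis for the earlier receive nodes of its strand.

The message of a receive node d ⪯ e is derivable from K_P and the messages sent at nodes d′ ≺ d. By transitivity these nodes precede e, so their messages are good by hypothesis. Hence the message of d is good. ∎

**Theorem 2.** For every stratified theory, and in particular every subterm theory with exclusive-or, the existence of a run is in NP. So is the attack problem, with unrestricted intruders or against a given set. This remains true if the topology is part of the input, or is unknown, and the input contains arbitrary linear inequalities with rational coefficients on node times and delays.

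*Proof.* Guess ≺, and guess a substitution and derivations of the size given by Lemma 4. Equality modulo exclusive-or is checked in polynomial time. Once ≺ is fixed, condition 1 and the axioms of a topology are linear in the times and delays, so linear programming decides them. Lemma 1 transfers the result to attacks. ∎

## 5 Every Timed Intruder Counts

### 5.1 The Theories

By Minsky's theorem [18], there is a fixed two-counter machine for which it is undecidable, given m, whether the configuration (q₀,m,0) reaches (q_h,0,0).

Write configurations as terms q(succ^a(0), succ^b(0)), with a binary symbol q for each state, and put c_h = q_h(0,0). Each transition is a pair (ℓ,ℓ′) of terms with the same variables, of one of the forms

  (q(x,y), q′(succ(x),y)),  (q(succ(x),y), q′(x,y)),  (q(0,y), q′(0,y)),

or an analogous form for the second counter.

**Definition 5.** For n ≥ 2, the theory 𝒰ₙ extends 𝒳 by secret constants key₀, …, keyₙ₋₁ and by the opaque symbols succ, the states, and binary symbols f₀, …, fₙ₋₁. Indices are taken modulo n. Its building rules are x ⊢ succ(x), the rules x, y ⊢ q(x,y), and

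  (Fᵢ)  keyᵢ, x, z ⊢ f_j(x,z)  for j ≠ i,

  (Rᵢ)  keyᵢ, vars(ℓ), z ⊢ fᵢ(ℓ, fᵢ₊₁(ℓ′,z))  for each transition (ℓ,ℓ′).

Thus keyᵢ lets its holder apply every f_j, but fᵢ only when this records a correct step of the machine. The rules Rᵢ create the cycle f₀ → f₁ → ⋯ → f₀. Deleting any one family R_b leaves a stratified theory.

**Lemma 5.** In 𝒳 or 𝒰ₙ, let K be a set of basic messages. Suppose that its only members with an open head have the form senc(m,κ), for secret constants κ ∉ K. Then every basic message derivable from K belongs to K, is a public constant, or is the conclusion of a composition or building rule with derivable premises.

*Proof.* Let Y be the set of messages derivable without subterm rules. It is spanned by basic messages of the three kinds, with premises in Y, so every basic member of Y is of one of these kinds. In particular Y contains none of the keys κ. Therefore a subterm rule with premises in Y can only undo a composition. So Y is closed under all the rules. ∎

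It follows that the Dolev-Yao problem is NP-hard in 𝒳 and 𝒰ₙ. Given a graph, let one strand send senc(⟨i,j⟩,κ) for all pairs of distinct colours among three. It then receives senc(⟨x_v,x_w⟩,κ) for every edge vw. By Lemma 5, there is a solution exactly when the graph is 3-colourable.

### 5.2 Fewer Than n Intruders

**Lemma 6.** Suppose that S has a run in 𝒰ₙ whose hosts occupy at most n−1 locations. Then, for some b, it has a run with the same hosts in 𝒰ₙ without R_b.

*Proof.* Take a linear extension of ≺ along which τ does not decrease. Use it to order all nodes that share a location, add these pairs to ≺, and close transitively. Delays within a location are 0, so we still have a run. The sets K(e) at each location now form a chain.

Concatenate, in this order, the derivations for the host receive nodes at one location. If no keyᵢ appears as a line, no rule Rᵢ is used. Otherwise let key_a be the first to appear.

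Any use of R_b with b ≠ a comes after both key_a and key_b have appeared, and can be replaced as follows. Build the instances of ℓ and ℓ′ from their variables, apply f_{b+1} by rule F_b, and apply f_b by rule F_a. After these replacements, the initial segment ending with the message of e is still a derivation from K(e).

So each location needs at most one of the n families Rᵢ, and some family is unused. ∎

### 5.3 Isolating the Intruders

We next use deadlines to make intruders answer challenges without consulting each other. This subsection applies to 𝒰ₙ and to the bitwise theory ℬ of Section 6. In ℬ, a constant *occurs* in a message if the message depends on it.

**Definition 6.** An *n-puzzle* consists of a *block* and a *tail* for each i = 0, …, n−1, with disjoint variables for different i.

- Block i sends a nonempty set Kᵢ of ground terms and then receives some terms.
- For i ≥ 1, tail i only sends terms. Each of their variables is received on its own in block i.
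- Tail 0 only receives terms.

A substitution *solves the puzzle with a set A of constants* if the messages received in block i are derivable from Kᵢ ∪ A, and those received in tail 0 are derivable from A and all sent messages.

**Lemma 7.** Fix td and suppose that either

- (i) td has at least n locations and k = n(n−1), or
- (ii) td is not a ring, n = 2 and k = 1.

From an n-puzzle one can compute in polynomial time a scenario S with k deadlines, and a set A of new secret constants, with the following properties. If the puzzle is solvable with ∅, then S has an attack. If S has an attack, then the puzzle is solvable with A.

*Proof.* We take K_P = ∅ and call the members of A *tokens*. Each token a is sent by exactly one node +a.

In any run, a occurs in the message of a node e only if +a ⪯ e. This follows by induction along ≺: the rules create no occurrence of a token, and every variable that is sent was received on its own earlier. In particular, +a precedes every node −a.

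*Case (i).* Choose p₀, …, pₙ₋₁ at different locations and put tᵢ = (1/n) Σ_l td(p_l,pᵢ). For i ≠ j we have td(p_l,p_j) − td(p_l,pᵢ) ≤ td(pᵢ,p_j), with strict inequality for l = j. Hence t_j − tᵢ < td(pᵢ,p_j). Using this in both directions, the numbers

  B_{ij} = t_j + td(p_j,pᵢ) − tᵢ  satisfy  0 < B_{ij} < ρ(pᵢ,p_j).

The strand of pᵢ runs block i and sends a token aᵢ. It then receives the tokens a_j, j ≠ i, in order of increasing B_{ij}, and ends with tail i. There is a deadline B_{ij} from its first node to its node −a_j.

Suppose that in some run a send node of pᵢ precedes a receive node of block j ≠ i. Then a ≺-chain leads from the first node of pᵢ, through +a_j, to the node −a_j of pᵢ. This takes time at least ρ(pᵢ,p_j) > B_{ij}, a contradiction. So block j is answered from K_j alone, and the run solves the puzzle with A.

Conversely, take a solution with ∅. Schedule block i and +aᵢ at time tᵢ, and the node −a_j of pᵢ at time tᵢ + B_{ij}, which is when a_j arrives. Schedule the tails afterwards, with tail 0 late enough for every message to reach it. Generate ≺ from the strand orders, the token edges, and edges from all sends to tail 0. This is a run.

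*Case (ii).* Choose v and p whose round trip is the largest one, L. Since td is not a ring, L > 0, and some closed walk ω, based at some u, has a length that is not a multiple of L. Consider the walk from v to u and back, with and without ω inserted. At least one of the two, say β, has a length that is not a multiple of L. Let γ consist of ⌊|β|/L⌋ round trips from v to p. Then

  |γ| < |β| < |γ| + L.  (2)

Form two closed walks at v, both of length B = |β| + L + |γ|:

- track 0 is β, then v → p → v, then γ;
- track 1 is γ, then v → p → v, then β.

For each track w₀, …, w_m, take its own tokens a₀, …, a_{m−1}, and give w_j the strand −a_{j−1}, +a_j for 0 < j < m. One more strand, at v, sends the first tokens of both tracks and then receives their last tokens. The only deadline, with bound B, goes from its first node to its last.

Insert block 0 between the two nodes of the strand at v that follows β in track 0. Insert block 1 likewise in the strand at p that follows γ in track 1. Append the corresponding tails to these two strands.

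In a run, each track is a ≺-chain of total delay B between the ends of the deadline. All times on the tracks are therefore forced. Measured from the start of the deadline, block 0 occurs at time |β| and block 1 at time |γ| + td(v,p).

By (2), the messages of block 0 reach p after block 1. Those of block 1 and tail 1 reach v no earlier than |γ| + L, which is after block 0. So each block is answered from its own sends and from tokens, and the run solves the puzzle with A.

Conversely, these times give a run for any solution with ∅, with the tails and ≺ chosen as in case (i). ∎

### 5.4 The Hierarchy

Given a configuration c₀, define the following n-puzzle in 𝒰ₙ, where the κᵢ are new secret constants.

- Block i sends Kᵢ = {keyᵢ, fᵢ(c_h,0)}.
- Block 0 receives f₀(c₀,y), and block i ≥ 1 receives xᵢ.
- Tail i ≥ 1 sends senc(xᵢ,κᵢ).
- Tail 0 receives senc(f₀(c₀,y),κᵢ) for every i ≥ 1.

**Lemma 8.** If c₀ reaches c_h, this puzzle is solvable with ∅. If it is solvable with a set A of new secret constants, then c₀ reaches c_h.

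*Proof.* Let c₀, …, c_m = c_h be a computation. Put t_{m+1} = 0 and t_a = f_a(c_a,t_{a+1}) for a ≤ m. We show that K_j ⊢ t_a for all j, by downward induction on a.

If a ≢ j modulo n, use F_j. If a ≡ j and a = m, then t_a ∈ K_j. If a ≡ j and a < m, use R_j with z = t_{a+2}. Answering t₀ in every block therefore solves the puzzle.

Conversely, take a solution with A. By Lemma 5, the ciphertexts received in tail 0 are the ones sent in the other tails. So a single message f₀(c₀,t′) is derivable from every K_j ∪ A. Lemma 5 also shows that K_j ∪ A derives no keyᵢ with i ≠ j.

We prove by induction on t that, if c is a configuration and t = fᵢ(c,t′) is derivable from every K_j ∪ A, then c reaches c_h. Suppose c ≠ c_h.

By Lemma 5, t is derived from Kᵢ ∪ A by rule Rᵢ. Hence t′ = fᵢ₊₁(c′,t″), where c′ is a successor of c, and both c′ and t″ are derivable from Kᵢ ∪ A. Rule Fᵢ then derives t′ from Kᵢ ∪ A.

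For j ≠ i, Lemma 5 shows that t is derived from K_j ∪ A by F_j, so t′ is derivable from that set too. The induction hypothesis applies to t′, and c′ reaches c_h. ∎

**Theorem 3.** For every n ≥ 2, the following hold in 𝒰ₙ.

(a) The Dolev-Yao problem is NP-complete. So are the attack problem against at most n−1 Timed Intruders, and the unrestricted attack problem for participants at no more than n−1 locations. The participants and the topology are part of the input.

(b) Over every fixed topology with at least n locations, the attack problem is undecidable. This holds already for n strands and n(n−1) deadlines, and against n Timed Intruders placed at the owners of the strands.

*Proof.* For (a), apply Lemmas 1 and 6, guess the unused family R_b, and apply Theorem 2. Hardness was shown after Lemma 5. Part (b) follows from Lemmas 7(i) and 8, and from Lemma 1(a) for the number of intruders. ∎

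We can now solve the Dolev-Yao Reduction Problem.

**Theorem 4.** For a topology td and a number k, the following are equivalent.

1. Every message theory with a decidable Dolev-Yao problem has a decidable attack problem over td for scenarios with at most k deadlines.
2. That attack problem is decidable in 𝒰₂.
3. k = 0, or td has one location, or k = 1 and td is a ring.

*Proof.* Theorem 1 gives 3 ⇒ 1, since there are finitely many interleavings. Theorem 3(a) gives 1 ⇒ 2. If 3 fails, then either k ≥ 2 and td has at least two locations, or k = 1 and td is not a ring. In both cases Lemma 7 applies with n = 2, and Lemma 8 shows that 2 fails. ∎

## 6 Example: Bitwise Operations

The same boundary appears in a familiar theory. The rapid phase of the Hancke-Kuhn protocol [12] selects bits from two registers, which needs conjunction as well as exclusive-or.

Let ℬ have the symbols ⊕ and ∧, the public constants 0 and 1, the equations of Boolean rings, and rules for applying both symbols. Its messages are the Boolean functions of the secret constants. We have K ⊢ m exactly when the value of m is determined by the values of the members of K.

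We may assume that a substitution uses only constants of the scenario, since the others can be set to 0.

**Lemma 9.** The Dolev-Yao problem in ℬ is PSPACE-complete.

*Proof.* For hardness, translate ∀c₁∃x₁ ⋯ ∀c_m∃x_m φ into the strand

  +c₁, −x₁, …, +c_m, −x_m, −(κ ∧ ¬φ),

where κ is a new secret constant. Nothing derivable depends on κ. So the last message is derivable exactly when the chosen functions xᵢ make φ identically true.

For membership, treat K_P as initial sends, and let u₁, …, u_m be the terms of the strand. Read its variables x̄ and its constants c̄ as bits, and put

  Pᵢ = ∃x̄ ⋀_{j≤i} (u_j(x̄,c̄) = b_j),

  Φ = Q₁b₁ ⋯ Q_m b_m ∀c̄ ⋀_{i a receive} (Pᵢ₋₁ → Pᵢ).

Here Qᵢ is ∀ for a send and ∃ for a receive. The truth of Φ can be decided in polynomial space. We show that Φ holds exactly when the strand has a solution.

Suppose that Φ holds, with each existential bit given by a function Gᵢ of the earlier universal bits. Fix c̄, and choose b₁, b₂, … while keeping Pᵢ true. At a send, evaluate uᵢ at a witness of Pᵢ₋₁. At a receive, use Gᵢ. Let σ(c̄) be a witness of P_m. This defines a solution σ, because each received message is Gᵢ applied to the messages sent earlier.

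For the converse, note first that determinism holds at each single valuation c̄. To compare two bit vectors ξ and ξ′, apply it to the constant substitution ξ and to the substitution that equals ξ′ at c̄ and ξ elsewhere.

Let σ be a solution, and let Gᵢ compute the i-th message from the earlier sent ones. Take any b̄ chosen according to the Gᵢ, and any c̄ satisfying Pᵢ₋₁, where i is a receive. We show that b_j = u_j(σ(c̄),c̄) for all j ≤ i, by induction on j. At a receive, both sides are G_j of the earlier sent bits. At a send, the witness of Pᵢ₋₁ and σ(c̄) agree on the earlier receives, so determinism applies. Thus σ(c̄) witnesses Pᵢ, and Φ holds. ∎

**Theorem 5.** Consider the attack problem in ℬ over a fixed topology td, for scenarios with at most k deadlines. It is PSPACE-complete if (td,k) is sequential, and NEXPTIME-complete otherwise.

*Proof.* The sequential case follows from Theorem 1 and Lemma 9. In general, one can guess ≺ and a truth table for each variable, and check Definition 2 in exponential time.

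For hardness we use the following NEXPTIME-complete problem [20]: given a circuit E(c̄,c̄′) for the edges of a graph on {0,1}^m, decide whether the graph is 3-colourable.

With new secret constants κ and κ_{l,b}, define for l = 1, 2

  tag_l(x) = (x ∧ κ_{l,1}) ⊕ (¬x ∧ κ_{l,0}).

Consider the following 2-puzzle.

- Block 1 sends the m constants c̄ and receives x₁, x₂.
- Block 0 sends the m constants c̄′ and receives y₁, y₂.
- Tail 1 sends tag₁(x₁) and tag₂(x₂).
- Tail 0 receives z₁, z₂, tag₁(z₁), tag₂(z₂) and κ ∧ ¬φ, where

  φ = (z̄ ≠ 00) ∧ (c̄ = c̄′ → z̄ = ȳ) ∧ (E(c̄,c̄′) → z̄ ≠ ȳ).

A proper colouring g with colours 01, 10, 11 gives a solution with ∅, namely x̄ = z̄ = g(c̄) and ȳ = g(c̄′).

Conversely, take a solution with A. Then x̄ depends only on c̄ and A, and ȳ only on c̄′ and A.

Suppose that z_l ≠ x_l at some valuation, and flip the bit κ_{l,b}, where b is the value of z_l. No sent message changes, so neither z_l nor the derivable message tag_l(z_l) changes. But the latter equals the flipped bit, a contradiction. Hence z̄ = x̄.

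Neither φ nor any derivable message depends on κ, so φ is identically true. Set the constants of A to 0. Then x̄ and ȳ are the same function of their vertices, and this function is a proper 3-colouring. Lemma 7 completes the reduction. ∎

## 7 Related and Future Work

Nigam et al. [19] introduced the model used here and proved the intruder bound behind Lemma 1. Their intruder follows that of Basin et al. [5]. Theorem 3 shows that no algorithm can trade the n intruders of this bound for n−1 in every theory. Theorem 2 gives a decision procedure for exclusive-or, one of the equational theories they left to future work.

Mauw et al. [16], Chothia et al. [8] and Debant et al. [11] reduce properties of distance bounding protocols to questions for untimed tools. They allow unboundedly many sessions, and their properties concern one challenge-response window. Theorem 1 is in the same spirit, for bounded sessions and an arbitrary deadline. Theorem 4 shows that no reduction to the Dolev-Yao problem works for all theories once there is a second deadline, or a third location in a fixed symmetric topology.

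Debant and Delaune [10] give a bounded-session procedure for timed protocols, and Aparicio-Sánchez et al. [1] translate timed protocols into Maude-NPA with time constraints. Neither reduces the problem to ordinary deducibility constraints over the same theory, so our lower bounds do not conflict with them. We know of no earlier complexity bound for located intruders with exclusive-or.

The closest work on constraints is by Avanesov et al. [2], who extend results of Mazaré. Motivated by intruders that cannot communicate, they drop both monotonicity of knowledge and origination of variables. They obtain an NP bound for the Dolev-Yao theory with a set constructor, and undecidability for subterm theories. Timed Intruders retain both properties along a partial order. By Theorem 2 this keeps subterm theories in NP, so their undecidability result does not carry over. The strict hierarchy in the number of intruders appears to be new.

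Several of our techniques have earlier sources. Lemma 4 adapts the small-attack method of Rusinowitch and Turuani [22] and of Chevalier et al. [7]. Describing computations as an intersection of simple languages goes back to Hartmanis [13], and separating parties by signal delay to relativistic cryptography [14]. The tags of Section 6 follow Lamport [15]. Lemma 9 is close to Baader's PSPACE-completeness result for Boolean unification with linear constant restrictions [3]. The rise to NEXPTIME mirrors multiple-person alternation [21] and two-prover proof systems [4].

The theories 𝒰ₙ were designed for the separation. We do not know whether a theory in common cryptographic use has a decidable Dolev-Yao problem and an undecidable timed one. Extending Theorem 2 to negative message tests and to Diffie-Hellman exponentiation also remains to be done.
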